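# The Approximability of Merging Clusters in Structural Graph Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural graph clustering (SCAN) groups vertices using a similarity threshold $\epsilon$ and a size threshold $\mu$. Li et al. studied how inserted edges can enlarge the $\epsilon$-neighborhood of one vertex, and left the merging of two clusters for future work. We study the problem, denoted CM, of inserting the fewest edges so that two given vertices share a cluster. Fix a rational $\epsilon\in(0,1)$, an integer $\mu$, and any $\delta>0$. For $\mu\in\{2,3\}$, we prove that CM is NP-hard to approximate within $n^{1/2-\delta}$ on $n$-vertex graphs, and we give a polynomial-time algorithm that inserts $\tilde O(\mathrm{OPT}+\sqrt n)$ edges. For $\mu\ge5$, we prove NP-hardness within $n^{1-\delta}$, which matches a trivial $O(n)$ ratio. Unless P = NP, the best approximation exponent is therefore $1/2$ for $\mu\in\{2,3\}$ and $1$ for $\mu\ge5$. The case $\mu=4$ remains open.**

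***Index Terms*—Structural graph clustering, Manipulation, Cluster merging, Hardness of approximation**

## I. Introduction

Clustering is a standard way to summarize social, collaboration and biological networks. Decisions often rest on whether two vertices fall into one cluster, so it matters how cheaply an outsider can bring this about. We ask how well that cost can be computed for structural graph clustering (SCAN) [1].

### A. Structural Graph Clustering

SCAN calls an edge *similar* when the neighborhoods of its ends have cosine similarity at least $\epsilon$. A vertex with at least $\mu-1$ similar edges is a *core*. Clusters grow from cores along similar edges. To merge two clusters, an attacker must therefore produce a chain of cores joined by similar edges.

### B. Motivations

Li et al. [2] initiated the manipulation of SCAN by edge insertion. Their problem, MN, is to maximize the number of similar edges at one vertex. They give a constant-factor hardness bound and a heuristic with two main ingredients. *Local promotion* makes one pair similar. *Side effect handling* repairs the pairs that a promotion damages. They name cluster merging as a further manipulation to investigate.

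Their method suggests how to merge: take a shortest path under the promotion costs, promote its edges, and repair the damage. Along a path, however, a repair can damage other edges that the attacker needs. We determine how costly this can be, and how far any polynomial-time method can go.

### C. Contributions

Let OPT be the least number of insertions that put two given vertices into one cluster. For every fixed rational $\epsilon\in(0,1)$, fixed $\mu$ and $\delta>0$, we prove the following.

| $\mu$ | NP-hard ratio | Achievable ratio |
|---|---|---|
| $2,3$ | $n^{1/2-\delta}$ (Theorem 1) | $\tilde O(\sqrt n)$ (Theorem 3) |
| $\ge5$ | $n^{1-\delta}$ (Theorem 2) | $O(n)$ (Lemma 1) |

This covers every parameter setting in the experiments of [2], including the default $\epsilon=0.6$, $\mu=5$.

*Theoretical Results* (Section III). Both lower bounds use graphs in which an insertion at the wrong vertex forces a long cascade of repairs. For $\mu\le3$, the construction also gives an unconditional example: the promotion costs along a path sum to at most 6, yet merging needs $\Omega(\sqrt n)$ edges (Corollary 1).

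*Algorithmic Results* (Section IV). For $\mu\le3$, this example is the worst possible up to logarithmic factors. If the cheapest path has total promotion cost $W$, then $W/4\le\mathrm{OPT}\le\tilde O(W+\sqrt n)$, and the upper bound is constructive.

### D. Related Work

*Clustering Manipulation.* The closest work is [2]. We use its promotion strategies and its observation that giving both ends of a similar edge the same new neighbors preserves similarity. Merging clusters by a bridge of injected points was studied for DBSCAN [3] and single linkage [4]. In those settings a new point leaves old distances unchanged, whereas a new edge changes old similarities in SCAN. The hardness of manipulating pairwise similarities is studied in [5], [6]. We know of no earlier approximation or hardness bound for merging in SCAN.

*Structural Graph Clustering.* Most work on SCAN concerns computing it quickly, for example [7], [8].

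*Techniques.* Splitting vertices at degree $\sqrt n$ and hitting the large neighborhoods follows Aingworth et al. [9]. The propagation in Lemma 6 was suggested by stopping sets of low-density parity-check codes [10]. Lemma 4 is the standard point–hyperplane construction.

## II. Preliminary

### A. Structural Graph Clustering

Let $G=(V,E)$ be a simple graph with $n$ vertices. We use the notation of [2]. The set $N[u]$ consists of $u$ and its neighbors, and the **degree** of $u$ is $d[u]=|N[u]|$. We write $d[u,v]=|N[u]\cap N[v]|$ for the **overlap**, and $N[u-v]=N[u]\setminus N[v]$.

**Definition 1** (Similarity)**.** Let $\sigma(u,v)=d[u,v]/\sqrt{d[u]d[v]}$. A pair or edge $uv$ is similar if $\sigma(u,v)\ge\epsilon$.

The degrees of a similar pair differ by a factor of at most $\epsilon^{-2}$.

**Definition 2** (Core and Cluster)**.** A core is a vertex with at least $\mu-1$ similar edges. The cluster of a core consists of the vertices reachable from it by paths of similar edges on which all vertices, except possibly the last, are cores.

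Throughout, the rational $\epsilon\in(0,1)$ and the integer $\mu\ge2$ are fixed, and constants may depend on them. The notation $\tilde O$ hides powers of $\log n$.

### B. Problem Formulation

The **cluster merging** (CM) problem is as follows.

- **Input**: a graph $G$ with $n\ge\mu$, and distinct vertices $s,t$;
- **Output**: a smallest set $F$ of new edges on $V$ such that some cluster of $G'=G+F$ contains $s$ and $t$.

Any such set $F$, smallest or not, is a *solution*. Primes refer to $G'$. We write $F_u$ for the set of new neighbors of $u$, and call $u$ **touched** if $F_u\ne\emptyset$.

**Lemma 1.** *A solution with at most $\mu n$ edges can be found in polynomial time.*

*Proof.* Choose $\mu$ vertices including $s,t$, and join them to all vertices. They become pairwise similar cores. □

**Definition 3** (Promotion Cost)**.** The cost $c(u,v)$ is the least number of insertions after which $uv$ is a similar edge.

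Making the two neighborhoods equal shows $c(u,v)\le d[u]+d[v]$. The cost is computable in polynomial time. Once $uv$ is present, a minimal promotion only turns vertices into common neighbors, and it suffices to try how many come from $N[u-v]$, from $N[v-u]$, and from outside both neighborhoods.

**Definition 4** (Bridge)**.** For $\mu\le3$, a bridge is a sequence of at least $\mu$ distinct vertices that either runs from $s$ to $t$, or has exactly $\mu$ vertices and contains $s,t$. Its weight is the sum of $c$ over consecutive pairs. Let $W$ be the minimum weight.

A minimum bridge can be found by a shortest-path computation. For $\mu=3$, forbid the pair $st$ in that computation and separately try all three-vertex sequences.

**Lemma 2.** *For $\mu\le3$, $F$ is a solution if and only if some bridge is a path of similar edges in $G'$. Moreover, $W\le4\,\mathrm{OPT}$.*

*Proof.* The inner vertices of such a path are cores, and for $\mu=2$ so are its ends. Conversely, a cluster is connected by similar edges and has at least $\mu$ vertices. So it contains an $s$–$t$ path, which can be extended by one edge if it is too short.

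For consecutive $u,v$ on this bridge, $c(u,v)\le|F_u|+|F_v|$. Summing gives $W\le4|F|$. □

## III. Theoretical Results

Section III-A gives two tools. Sections III-B and III-C treat $\mu\le3$ and $\mu\ge5$.

### A. Two Tools

We reduce from three-dimensional matching (3DM). The input consists of disjoint sets $X_1,X_2,X_3$ of equal size and $N$ triples $(x,y,z)\in X_1\times X_2\times X_3$. The question is whether some of the triples partition the elements. This is NP-complete even when each element lies in at most three triples [11, problem SP1]. We may assume that each lies in at least one.

Give $x\in X_1$ the **capacity** $k_x$ equal to its number of triples minus one. Give every other element capacity 1.

**Lemma 3.** *A perfect matching exists if and only if each triple $(x,y,z)$ can be joined to $x$, or to both $y$ and $z$, without exceeding any capacity.*

*Proof.* Given a matching, join its triples to their $y,z$ and all other triples to their $x$. Conversely, each $x\in X_1$ lies in a triple not joined to it. These triples are joined to their $y,z$, so they are disjoint. □

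**Lemma 4.** *Let $Q$ be a power of two and $\Delta=Q^r$. One can construct a $\Delta$-regular bipartite graph $\Gamma$ with $Q\Delta$ vertices per side, in which distinct vertices have at most $\Delta/Q$ common neighbors.*

*Proof.* Take both sides to be $\mathbb F_Q\times\mathbb F_Q^r$, and join $(x_0,x)$ to $(y_0,y)$ when $x_0+y_0=\langle x,y\rangle$. A common neighbor of distinct $(x_0,x)$ and $(x_0',x')$ is determined by a solution $y$ of $\langle x-x',y\rangle=x_0-x_0'$. There are at most $Q^{r-1}$ solutions. □

### B. Hardness for μ ≤ 3

**Theorem 1.** *Let $\mu\in\{2,3\}$. There is $c>0$ such that, for every $0<\delta<1/2$, it is NP-hard to distinguish $\mathrm{OPT}\le n^\delta$ from $\mathrm{OPT}>c\sqrt n$.*

*Proof.* Let $\eta=\min(\epsilon,1-\epsilon)/4$. Fix a power of two $Q\ge4/\eta$, and take $\Gamma$ from Lemma 4 with $\Delta\ge N$ large. Let $d\le\Delta$ be the largest integer with $\epsilon d$ integral. Put
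$$T=\lfloor\eta d\rfloor,\qquad T_*=(1-\epsilon)d-2T-1.$$
Decompose $\Gamma$ into perfect matchings. From them form edge-disjoint regular spanning subgraphs $\Gamma_0,\Gamma_1,\Gamma_*$ of valencies $T,T,T_*$. Write $\Gamma_i=\Gamma_{i\bmod2}$.

*Construction.* For each vertex $j$ of $\Gamma$, create a path $(j,1),\dots,(j,d)$, called a **strand**. The vertex $(j,i)$ lies in **column** $i$.

Pair up the strands within each side of $\Gamma$. Connect the column-1 ends of each pair through a new vertex, a **hinge**. Then connect column-$d$ ends so that everything forms one path, the **spine**, with ends $s,t$. Spine edges outside the strands are **links**. Continue as follows.

1. Join a new set $K$ of $\epsilon d-2T-2$ vertices to the whole spine.
2. For $1\le i<d$ and $jj'\in\Gamma_i$, join both of $(j,i),(j,i+1)$ to both of $(j',i),(j',i+1)$. For all $i$ and $jj'\in\Gamma_*$, join $(j,i)$ to $(j',i)$.
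3. Give each link $2T$ new **tokens**, adjacent only to its two ends.
4. Identify the triples and elements with distinct hinges of the first side. Write $g^-,g^+$ for the spine neighbors of a hinge $g$. For each triple $\tau=(x,y,z)$:
   - join $\tau^-$ to $x,y$, and join $\tau^+$ to $x,z$;
   - delete one token of each link at $\tau$;
   - at each of $\tau^\pm$, delete the edge arising from one fixed perfect matching in $\Gamma_*$.
5. Attach new pendant vertices until each triple has degree $d-2$, each element $w$ has degree $d-k_w$, and all other spine vertices have degree $d$.

Then $n=\Theta(d^2)$. For $2\le i\le d-1$, the neighborhood of $(j,i)$ is the disjoint union of $K$ and
$$\{j\}\times\{i-1,i,i+1\},\quad \Gamma_{i-1}(j)\times\{i-1,i\},\quad \Gamma_i(j)\times\{i,i+1\},\quad \Gamma_*(j)\times\{i\}.\tag{1}$$
Its size is $|K|+3+4T+T_*=d$, so these vertices receive no pendants. Neither do the column-1 vertices of the first side, since step 4 preserves their degree $d$.

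Strand edges and links at elements have overlap exactly $|K|+2+2T=\epsilon d$. Links at triples have overlap $\epsilon d-1$, and the remaining links have overlap at least $\epsilon d$. For large $d$ we have $(\epsilon d-1)^2<\epsilon^2d(d-2)$. So the dissimilar spine edges are exactly the links at triples.

*Solution to* 3DM $\Rightarrow$ *solution to* CM. Insert the at most $2N$ edges of Lemma 3. Each link at a triple gains a common neighbor, and no spine degree exceeds $d$. The whole spine becomes similar.

*Small solution to* CM $\Rightarrow$ *solution to* 3DM. Let $F$ be a solution with $|F|\le\beta d$, where $\beta>0$ is a sufficiently small constant.

First, every spine edge is similar in $G'$. Through step 2, vertices on different strands share at most $3\Delta/Q$ neighbors, and nonconsecutive vertices on one strand share none. So nonconsecutive spine vertices have overlap at most
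$$|K|+3\Delta/Q+O(1)\le\epsilon d-T.$$
Inserting $F$ adds at most $2\beta d$ to this, so they stay dissimilar. Tokens and pendants have degree at most $3+\beta d$, and vertices of $K$ have degree at least $d^2$. None of them can be similar to a spine vertex. Thus the spine is the only possible similar path from $s$ to $t$.

Second, columns 1 and 2 are untouched. Suppose $(j,i)$ is touched, with $i\le d-2$. Its edge to $(j,i+1)$ had similarity exactly $\epsilon$, so the overlap must grow. Hence either $(j,i+1)$ is touched, or $(j,i)$ gains a vertex of $N[(j,i+1)-(j,i)]$. By (1), in both cases column $i+1$ or $i+2$ has a touched vertex. Starting from column 1 or 2, this gives at least $(d-1)/2>2\beta d$ touched vertices, a contradiction.

Now let $\tau=(x,y,z)$. The set $N[\tau^--\tau]$ consists of $x$, $y$ and vertices of columns 1 and 2. So $\tau$ must be joined to $x$ or $y$. Likewise it must be joined to $x$ or $z$.

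For an element $w$, the set $N[w^+-w]$ lies in columns 1 and 2. The overlap of $ww^+$ therefore stays $\epsilon d$, which forces $|F_w|\le k_w$. Lemma 3 gives a perfect matching.

To finish, let $\Delta$ be the least power of $Q$ that is at least $N^{1/\delta}$. For large $N$ we have $2N\le n^\delta$, while $\beta d=\Omega(\sqrt n)$. □

**Corollary 1.** *For $\mu\in\{2,3\}$, there are arbitrarily large instances with $W\le6$ and $\mathrm{OPT}=\Omega(\sqrt n)$.*

*Proof.* Use the triples $(x,y,z),(x',y,z'),(x',y',z)$, which have no perfect matching, and let $\Delta$ grow. The spine has six dissimilar edges, each of promotion cost 1. □

### C. Hardness for μ ≥ 5

For larger $\mu$, each vertex of the merging path needs further similar neighbors. We use these to force cascades of almost linear length.

**Theorem 2.** *Let $\mu\ge5$ and $0<\delta<1/2$. It is NP-hard to distinguish $\mathrm{OPT}\le n^\delta$ from $\mathrm{OPT}>n^{1-\delta}$.*

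We give the construction, then two lemmas, then the proof.

*Parameters.* Fix a sufficiently small rational $\zeta>0$. In error terms that display $\zeta$, hidden constants do not depend on it. Fix a power of two $Q\ge2\epsilon^{-4}\zeta^{-2}$, and let $\Delta$ be its least power that is at least $N^{2/\delta}$. Let $d\le\epsilon^4\Delta$ be the largest integer for which $\epsilon d$ and
$$d_i=d/\epsilon^{2i}\qquad(i=0,1,2)$$
are integers. We assume that $N$ is large, and $o(\cdot)$ refers to $N\to\infty$.

*Skeleton.* Take a path $v_0,\dots,v_L$ with $s=v_0$ and $t=v_L$. The vertex $v_k$ has **level** 1 if $k\equiv\pm1\pmod5$, and level 0 otherwise. A level-1 path vertex is the **parent** of its two path neighbors. The remaining path edges, $v_{5i+2}v_{5i+3}$, are **flat**. Add further parents, called **caps**:

- for $k\equiv0\pmod5$ and $r\in\{17,23\}$, a level-1 cap with children $v_{k-r},v_k,v_{k+r}$;
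- for $k\equiv1\pmod5$ and $r\in\{8,28\}$, a level-2 cap with children $v_k,v_{k+r}$.

Here $k$ ranges over all integers. Omit nonexistent children and childless caps. Every path vertex has exactly two caps. The **skeleton** consists of the path, the caps, and the edges from caps to their children.

The vertices $v_0,v_\ell,v_{2\ell},\dots,v_L$ are **special**. The inner ones represent the triples, the elements, and one **spare** $\tau^*$ for each triple $\tau$. Choose $\ell$ as the largest multiple of 30 for which the skeleton has at most $\zeta^2d$ vertices, so that $\ell=\Theta(d/N)$.

The other skeleton vertices are **regular** and form a set $C$. Every cap has a regular child. The skeleton is symmetric under $k\mapsto L-k$.

*Neighborhoods.* Give each path vertex $\mu-5$ new vertices, its **fillers**. All remaining vertices form a clique, the **pool**. We use the following subsets of the pool, called **atoms**:

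- one atom $K$ of size $\epsilon d-|C|-\lfloor\zeta d\rfloor$;
- a token atom of size $\lfloor\zeta d\rfloor$ for each flat edge;
- four color atoms of size $(1-\epsilon)d$;
- a private atom for each skeleton vertex and each filler.

For a skeleton vertex $u$, let $O_u$ contain its private atom, its fillers, the token of its flat edge if it has one, and $u$ itself if it is special. If $u=v_k$ has level 1, also include color $k\bmod4$.

A triple $\tau=(x,y,z)$ located at $v_k$ has four parents: $\pi_1=v_{k+1}$, its caps $\pi_2,\pi_3$, and $\pi_4=v_{k-1}$. Add to $O_{\pi_1},\dots,O_{\pi_4}$, respectively, the sets
$$\{x,y,\tau^*\},\quad\{x,y,z\},\quad\{x,z,\tau^*\},\quad\{x,y,z,\tau^*\}.\tag{2}$$

For regular $w$, define
$$N[w]=K\cup C\cup\bigcup\{O_u: u=w\text{ or }u\text{ is a descendant of }w\}.\tag{3}$$
For special $g$, let $N[g]$ consist of $K$, $O_g$, and the $O(1)$ regular vertices adjacent to $g$ by (3). A filler of $u$ is adjacent to $u$, the ancestors of $u$, the pool neighbors of $u$, and its own private atom.

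Choose the sizes of the private atoms, from level 0 upward, to obtain these degrees:

- $d_i$ for a regular vertex of level $i$;
- $d+k_g$ for a special vertex $g$, where $k_g$ is the capacity for elements, $1$ for spares, $-1$ for triples, and $0$ for $s,t$;
- $\lfloor\epsilon^{-3/2}d[u]\rfloor$ for a filler of $u$.

The two children of a level-2 cap have the same color. So, up to $O(\zeta d)$, the private atoms at levels 0, 1 and 2 have sizes at least
$$(1-\epsilon)d,\qquad(\epsilon^{-2}+2\epsilon-3)d,\qquad(\epsilon^{-2}-1)^2d.$$
All three are $\Omega(d)$, the second by the AM–GM inequality.

It remains to place the atoms. Give each token or private atom the index of an associated path vertex as its position, using a child in the case of a cap. Split these atoms into $O(1)$ classes so that positions within a class differ by more than 100. Each class, each color and $K$ receives its own copy of one side of $\Gamma$, and these copies form the pool. Within a class, place the atoms inside the neighborhoods of distinct vertices of $\Gamma$.

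Atoms within distance 100 are then disjoint, and any two distinct atoms share at most $\Delta/Q\le\zeta^2d$ vertices. Also $n=\Theta(d)$.

By construction, $N[u]\subseteq N[w]$ whenever $w$ is a parent of $u$. Every skeleton edge between regular vertices has similarity exactly $\epsilon$. Put $B=\lfloor\ell/100\rfloor=o(d)$.

**Lemma 5.** *A set $F$ with $|F|\le B$ is a solution if and only if every skeleton edge at $v_1,\dots,v_{L-1}$ is similar in $G'$.*

*Proof.* Pool vertices have degree at least $Q\Delta$, too large to be similar to any other vertex. For two non-pool vertices, the overlap equals the total size of their shared atoms up to $O(\zeta^2d)$. Inserting $F$ changes their similarity by $o(1)$.

Consider two skeleton vertices not joined in the skeleton.

- *Both of level 0.* They share only the atom $K$, so their overlap is at most $(\epsilon-\zeta+O(\zeta^2))d$.
- *Levels $i$ and $i+1$.* Similarity needs overlap at least $d_i-O(1)$, but the lower vertex's private atom is not shared.
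- *Levels 0 and 2.* The degree ratio gives $\sigma\le\epsilon^2+o(1)$.
- *Both of level 1.* Besides $K$ and tokens, they share at most one child or one color, and not both. The overlap is at most $d+O(\zeta d)<\epsilon d_1$.
- *Both of level 2.* If they share a child, they share no atom beyond that child's. Otherwise they share at most $K$, tokens, a color and two level-0 descendants. Since $3-2\epsilon<\epsilon^{-2}$, in both cases the overlap is at most $d_1+O(\zeta d)<\epsilon d_2$.

Each such pair falls short of $\epsilon$ by a positive constant.

A filler $a$ of $u$ has $\sigma(a,u)=\epsilon^{3/4}+O(\zeta^2)>\epsilon$. Every other non-pool vertex $w$ satisfies
$$\sigma(a,w)\le\epsilon^{3/4}\sigma(u,w)+O(\zeta^2)\le\epsilon^{3/2}+O(\zeta^2)<\epsilon.$$

So in $G'$ each filler has exactly one similar edge, and all other similar edges at skeleton vertices are skeleton edges. Caps have at most $3<\mu-1$ similar edges, and $s,t$ have at most $\mu-2$. Hence the only possible cores outside the pool are the inner path vertices, and $s,t$ share a cluster exactly when all of these are cores. Each has exactly $\mu-1$ candidate edges, which proves the lemma. □

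**Lemma 6.** *A solution with $|F|\le B$ touches no regular vertex.*

*Proof.* Write $f_u=|F_u|$. Let $w$ be a parent of a regular vertex $u$, and let $h=|F_u\cap N'[w]|$. Since $N[u]\subseteq N[w]$ and $d[u]=\epsilon^2d[w]$, Lemma 5 gives
$$(d[u]+h)^2\ge(d[u]+f_u)(d[u]+\epsilon^2f_w).$$
As $h\le f_u=o(d)$, it follows that
$$f_w\le\epsilon^{-2}f_u,\qquad|F_u\cap N'[w]|\ge(\tfrac12-o(1))f_u.\tag{4}$$
In particular, the parents of an untouched regular vertex are untouched.

Shift indices by a multiple of 5. Suppose that $v_0$ exists and that $v_5,\dots,v_{29}$ are regular and untouched. We show that $v_1,\dots,v_4$ are untouched, and that so is $v_0$ if it is regular.

Consider the following five vertices, ignoring nonexistent descendants.

| Vertex | Untouched child | Indices of level-0 descendants |
|---|---|---|
| cap $\theta$ of $v_1$ | $v_9$ | 0, 2, 8, 10 |
| cap $\theta'$ of $v_1$ | $v_{29}$ | 0, 2, 28, 30 |
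| cap $\alpha$ of $v_2$ | $v_{25}$ | 2, 25, 48 |
| cap $\alpha'$ of $v_3$ | $v_{20}$ | 3, 20, 37 |
| $v_4$ | $v_5$ | 3, 5 |

All five are untouched by (4). The only flat edge among the listed indices is $v_2v_3$, and $v_1,v_4$ have different colors. At most one listed descendant is special, and only one of its parents is among these five vertices and their descendants. So (2) causes no extra intersections.

Put $Y_1=N[\theta]\cup N[\theta']$, $Y_2=Y_1\cup N[\alpha]$ and $Y_3=N[\alpha']\cup N[v_4]$. Then (3) gives
$$N[\theta]\cap N[\theta']=N[v_1],\qquad Y_1\cap N[\alpha]=N[v_2],$$
$$N[\alpha']\cap N[v_4]=N[v_3],\qquad Y_2\cap Y_3=N[v_2]\cap N[v_3].$$

Let $f=f_{v_2}+f_{v_3}$. By (4), $f_{v_1}=O(f)$. The parts of $F_{v_1}$ in $N[\theta]$ and $N[\theta']$ are disjoint, and each is nearly half of it. So all but $o(f)$ vertices of $N'[v_1]$ lie in $Y_1$.

Next apply (4) to $v_2$ with its parents $v_1$ and $\alpha$. In the same way, all but $o(f)$ vertices of $N'[v_2]$ lie in $Y_2$. Using the parents $v_4$ and $\alpha'$, all but $o(f)$ vertices of $N'[v_3]$ lie in $Y_3$.

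Hence $d'[v_2,v_3]\le\epsilon d+o(f)$. But the flat edge is similar, so
$$d'[v_2,v_3]\ge\epsilon\sqrt{d(d+f)}=\epsilon d+(\epsilon/2-o(1))f.$$
Therefore $f=0$, and $v_1$ is untouched by (4).

Suppose $v_0$ is regular. Its two caps have the untouched children $v_{17}$ and $v_{23}$. These caps and $v_1$ are three untouched parents whose neighborhoods meet pairwise in $N[v_0]$. By (4), $f_{v_0}\ge(\frac32-o(1))f_{v_0}$, so $v_0$ is untouched. The step can now be repeated five positions to the left.

Between two consecutive special vertices there are $\ell/30>2B$ disjoint blocks $v_{30i+1},\dots,v_{30i+29}$. One of them is untouched. Starting from it, repeat the step leftward and its mirror image rightward, until the two special vertices are reached. Thus every regular path vertex is untouched. By (4), so is every cap. □

*Proof of Theorem 2.* Let $g$ be special and $\pi$ an untouched parent. Put $f=|F_g|$ and $h=|F_g\cap N[\pi]|$. The edge $g\pi$ is similar exactly when
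$$(d+k_g+h)^2\ge d(d+k_g+f).\tag{5}$$

*Solution to* 3DM $\Rightarrow$ *solution to* CM. Join each triple of the matching to its $y,z,\tau^*$, and every other triple to its $x$. This uses at most $3N\le B$ edges and touches only special vertices.

For a triple, (2) gives either $f=h=1$, or $f=3$ and $h\ge2$. For every other special vertex, $f\le k_g$. In all cases (5) holds, so Lemma 5 applies.

*Small solution to* CM $\Rightarrow$ *solution to* 3DM. Let $F$ be a solution with $|F|\le B$. By Lemma 6, no regular vertex is touched. Let $g$ be an inner special vertex, and let $\pi_1,\pi_2,\pi_3$ be its right path neighbor and its two caps. Let $\nu(w)$ count how many of these three are adjacent to $w$.

Expanding (5) gives $2h-f+k_g\ge-(f+2)^2/d=-o(f+1)$. Summing over the three parents,
$$\sum_{w\in F_g}(2\nu(w)-3)+3k_g\ge-o(f+1).\tag{6}$$
The three neighborhoods meet pairwise only in $N[g]$, in regular vertices, and in the vertices listed in (2). So at most four members of $F_g$ have $\nu\ge2$, and the left side of (6) is at most $-f+O(1)$. It follows that $f=O(1)$. The left side is an integer, so it is nonnegative.

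If $g$ is an element, every term of the sum is negative, and each special $w$ contributes $-3$. So $g$ is joined to at most $k_g$ triples.

If $g$ is a triple, the sum must be at least 3. Its only possible positive terms are $3$ from $x$ and $1$ from each of $y,z,\tau^*$. So $g$ is joined to $x$, or to both $y$ and $z$. Lemma 3 gives a perfect matching.

Finally, $n=\Theta(N^{2/\delta})$. For large $N$, we have $3N\le n^\delta$ and $B=\Theta(n/N)\ge n^{1-\delta}$. □

**Remark.** In both reductions, $s$ and $t$ start in different clusters, and the cheap solution puts both clusters entirely into one. Theorems 1 and 2 therefore also hold for this stronger goal.

## IV. Algorithmic Results

In this section $\mu\in\{2,3\}$. We assume that $n$ is large, since Lemma 1 handles bounded $n$. Put $\gamma=(1-\epsilon^2)/2$ and $M=W+\sqrt n$. The proofs are in the Appendix.

### A. Overview

We repair whole stretches of a bridge at once. The vertices of a stretch receive nested sets of new neighbors, which shrink gradually toward its ends. The remaining damage is confined to the edges leaving the stretch, and a few *anchor* vertices repair it.

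Anchors may themselves lie on the bridge. We draw them all from one set of $\tilde O(\sqrt n)$ vertices and plan repairs around this set in advance, which closes the cascade. To find such a set, we first remove most vertices of low degree.

**Lemma 7.** *One can find a bridge $P$ of weight at most $W+4\sqrt n$ with at most three vertices of degree below $\sqrt n$.*

Insert the $O(M)$ missing edges of $P$ to obtain $G_1$. From now on, unprimed neighborhoods refer to $G_1$.

### B. Local Promotion

For an edge $e=uv$ of $P$, let $U_e=V\setminus(N[u]\cap N[v])$. If $|U_e|<\gamma n$, then $d[u,v]\ge\epsilon n$, and $e$ remains similar under all insertions. Call the other edges of $P$ **unsafe**. We replace similarity by a sufficient linear condition.

**Lemma 8.** *For each edge $e=uv$ of $P$, one can compute $p,q\in(0,\frac12]$ with $p+q\le1-\gamma$ such that the **slack** $\lambda_e=d[u,v]-p\,d[u]-q\,d[v]$ has these properties.*

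1. *In any graph where $\lambda_e\ge0$, the pair $uv$ is similar.*
2. *The deficits $D_e=\lceil\max(0,-\lambda_e(G_1))\rceil$ sum to $O(M)$.*
3. *Suppose $N[u],N[v]$ grow to $N[u]\cup S$ and $N[v]\cup S'$. The change in $\lambda_e$ is a sum over vertices $w$. The term of $w$ is at least $-\frac12$ if $w\in S\triangle S'$, and nonnegative otherwise. It is at least $\gamma$ if $w\in S\cap S'\cap U_e$, and at least $\frac12$ if $w\in S\cap N[v-u]$.*

### C. Side Effect Handling

Order $V$ cyclically so that $P$ appears as an interval. We build the nested sets from few intervals. Then almost all consecutive vertices of $P$ are treated alike when they serve as new neighbors.

**Lemma 9.** *One can compute sets $Z_0\subseteq\dots\subseteq Z_H$ and numbers $2=w_0\le\dots\le w_{H-1}$, with $w_{j+1}\le2w_j$, such that:*

1. *$H=\tilde O(1)$, $n=\tilde O(w_{H-1})$, and each $Z_j$ is a union of $\tilde O(1)$ intervals;*
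2. *for $j<H$, we have $|Z_j|=\tilde O(w_j)$, and every unsafe $e$ satisfies*
$$\gamma|Z_j\cap U_e|-\tfrac12|Z_{j+1}\setminus Z_j|\ge w_j.$$

A **break** is an edge of $P$ with exactly one end in some $Z_j$. There are $\tilde O(1)$ breaks.

Put $b=|Z_0|=\tilde O(1)$ and $m=\gamma\sqrt n/4$, so that $m\ge2b$. An oriented edge $e=(u,v)$ of $P$ is an **exit** if $\lambda_e(G_1)\ge m$ or $|N[v-u]|\ge m$. A stretch can end at an exit.

**Lemma 10.** *A walk along $P$ in either direction meets an exit or an end of $P$ within $O(\log n)$ steps. One can compute a set $A$ of size $\tilde O(\sqrt n)$ containing at least $b$ vertices of $N[v-u]$, for every oriented edge $(u,v)$ of $P$ with $|N[v-u]|\ge m$.*

### D. Overall Algorithm

**Algorithm 1: Merge**

1. If $s,t$ already share a cluster, return $\emptyset$. Otherwise compute $P$, $G_1$, the sets $Z_j$ and $A$.
2. Call a vertex of $P$ a **center** if it lies in $A$, on a break, or on an edge with $D_e>0$.
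3. From each center, walk $H+1$ steps in each direction, and continue until the next step would cross an exit. Stop early if $P$ ends. Let $R$ be the set of visited vertices, including the centers.
4. For each oriented edge $e=(u,v)$ of $P$ with $u\in R$, $v\notin R$ and $\lambda_e(G_1)<m$, choose $b$ **anchors** in $A\cap N[v-u]$. Assign them to every vertex from $u$ back to the first center, inclusive. Let $A_x$ be the set assigned to $x$, and let $\ell(x)=|\{y:x\in A_y\}|$.
5. For each edge $e=uv$ of $P$ inside $R$, define the demand
$$\omega_e=D_e+|A_u\triangle A_v|+\ell(u)+\ell(v)+|R|\cdot\mathbf 1[e\text{ is a break}].$$
If some $\omega_e>w_{H-1}$, return the solution of Lemma 1. Otherwise let $j_e$ be the least $j$ with $w_j\ge\omega_e$.
6. For $x\in R$, put $h(x)=\max\{0,\max_e(j_e-\operatorname{dist}(x,e))\}$, with distance measured along $P$ to the nearer end of $e$.
7. Return the missing edges of $P$, and all missing edges from each $x\in R$ to $A_x\cup Z_{h(x)}$.

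**Theorem 3.** *For $\mu\in\{2,3\}$, Algorithm 1 runs in deterministic polynomial time and returns a solution with $\tilde O(W+\sqrt n)=\tilde O(\mathrm{OPT}+\sqrt n)$ edges. In particular, its approximation ratio is $\tilde O(\sqrt n)$.*

The additive $\sqrt n$ in the bound in terms of $W$ is necessary by Corollary 1. The exponent of the ratio is optimal by Theorem 1, unless P = NP.

## V. Conclusion

Assuming P ≠ NP, we determined the approximation exponent of CM for every fixed rational $\epsilon\in(0,1)$ and every fixed $\mu\ne4$. It is $1/2$ for $\mu\in\{2,3\}$, where side effects can be contained, and $1$ for $\mu\ge5$. For $\mu=4$ we prove only the $O(n)$ upper bound. The lower bounds are worst-case statements about graphs of large degree, and they do not show that merging is hard on typical sparse networks.

## Appendix

**Proof of Lemma 7.** Take a minimum bridge, and call a vertex low if its degree is below $\sqrt n$. If more than three are low, the bridge runs from $s$ to $t$. Delete everything strictly between the first and last low vertices, except the second low vertex. The result is a bridge with at most two new pairs, each of cost at most $2\sqrt n$. □

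**Proof of Lemma 8.** Let $a,d_u,d_v$ be the overlap and degrees after an optimal promotion of $uv$ in $G$. Put
$$p=\frac a{2d_u},\qquad q=\frac{\epsilon^2d_u}{2a}.$$
Since $a\le\min(d_u,d_v)$ and $a^2\ge\epsilon^2d_ud_v$, both are at most $\frac12$. Also $4pq=\epsilon^2$. Expanding $(\frac12-p)(\frac12-q)\ge0$ gives $p+q\le1-\gamma$. Part 1 is the AM–GM inequality.

After the promotion, $\lambda_e=a/2-\epsilon^2d_ud_v/(2a)\ge0$. An insertion changes $\lambda_e$ by at most 2, and only if it meets $e$. So $\lambda_e(G)\ge-2c(u,v)$. Each of the $O(M)$ edges added in $G_1$ meets at most three edges of $P$. This proves part 2.

A vertex contributes $0$, $-p$, $-q$ or $1-p-q$ to $\lambda_e$, according as it lies in neither neighborhood, only in $N[u]$, only in $N[v]$, or in both. Comparing these values gives part 3. □

**Proof of Lemma 9.** Let $\kappa=\lceil(4/\gamma)\ln n\rceil+1$ and $r=\lceil8\kappa/\gamma^2\rceil$. We grow a set $Z$ from $\emptyset$ in rounds, keeping $|Z|\le\gamma n/2$.

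Consider a round of width $w$ and an unsafe edge $e$. On average, a cyclic interval of length $w$ contains at least $\gamma w/2$ vertices of $U_e\setminus Z$. So at least a $\gamma/4$ fraction of the intervals contain $\gamma w/4$ or more. Since $n(1-\gamma/4)^\kappa<1$, a greedy choice of $\kappa$ intervals provides such an interval for every unsafe edge. Add them to $Z$. Then $|Z|$ grows by at most $\kappa w$, and each $|Z\cap U_e|$ grows by at least $\gamma w/4$.

Perform $r$ rounds for each width $w=1,2,4,\dots$ with $2r\kappa w\le\gamma n/2$. Through the rounds of width $w$, we have $|Z|<2r\kappa w$.

Let $Z_0$ be the set after the rounds of width 1. Each later round turns $Z_j$ into $Z_{j+1}$, and $w_j$ is its width. The earlier rounds of width $w_j/2$ give $|Z_j\cap U_e|\ge r\gamma w_j/8$. Hence
$$\gamma|Z_j\cap U_e|-\tfrac12|Z_{j+1}\setminus Z_j|\ge\kappa w_j-\kappa w_j/2\ge w_j.$$
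The other claims follow from $r,\kappa=O(\log n)$ and the stopping rule. □

**Proof of Lemma 10.** Suppose $(u,v)$ is not an exit and $d[v]\ge\sqrt n$. Let $p,q$ be the coefficients of $u,v$ in $\lambda_e$. Then $d[u,v]>d[v]-m$ and $\lambda_e<m$, so
$$p\,d[u]>(1-q)d[v]-2m\ge(p+\gamma/2)\,d[v].$$
Thus $d[u]>(1+\gamma)d[v]$. At most $\log_{1+\gamma}n$ such steps occur in a row, and at most three steps enter a vertex of degree below $\sqrt n$. This proves the first claim.

Build $A$ in $b$ passes. In each pass, every required set with fewer than $b$ chosen vertices has at least $m/2$ unchosen ones. There are at most $2n$ sets, so greedy selection hits all these remainders with $O((n/m)\log n)$ vertices. □

**Proof of Theorem 3.** All steps take polynomial time.

*Size.* There are $\tilde O(M)$ centers. Each contributes $\tilde O(1)$ vertices to $R$ by Lemma 10, so $|R|=\tilde O(M)$. Since $|A_x|\le2b$ and there are $\tilde O(1)$ breaks, $\sum_e\omega_e=\tilde O(M)$.

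If step 5 returns, then $n=\tilde O(w_{H-1})=\tilde O(M)$, and Lemma 1 suffices. Otherwise $w_{j_e}\le2\omega_e+2$ for every $e$. An edge $e$ gives positive height to at most $2H$ vertices, and that height is at most $j_e$. So the number of edges added to $G_1$ is at most
$$3b|R|+2H\sum_e|Z_{j_e}|=\tilde O(M).$$

*Feasibility.* By Lemmas 2 and 8, it suffices to show $\lambda_e(G')\ge0$ for each unsafe edge $e=uv$. The neighborhood of a vertex $x$ of $P$ is enlarged by:

- the set $A_x\cup Z_{h(x)}$, if $x\in R$;
- the $\ell(x)$ vertices that use $x$ as an anchor;
- the set $T_x=\{y\in R:x\in Z_{h(y)}\}$.

We have $T_u=T_v$ unless $e$ is a break. Also $\ell(x)=0$ unless $x$ is a center.

*Case 1: $u,v\in R$.* The heights of $u,v$ differ by at most one, and their minimum $j$ satisfies $j_e\le j<H$. Both added sets contain $Z_j$. Their symmetric difference has size at most $|Z_{j+1}\setminus Z_j|+\omega_e-D_e$. Lemmas 8 and 9 give $\lambda_e(G')\ge w_j-\omega_e\ge0$.

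*Case 2: $u,v\notin R$.* Neither end is a center. So $D_e=0$, and both neighborhoods are enlarged by the same set. The slack stays nonnegative.

*Case 3: $u\in R$, $v\notin R$.* By step 3, $(u,v)$ is an exit, and $u$ has distance at least $H+1$ from every center. So $D_e=\ell(u)=\ell(v)=0$ and $T_u=T_v$.

Every edge of positive demand contains a center, because anchor ranges end at centers. Hence $h(u)=0$. Anchors chosen at the other end of this stretch stop at a center before reaching $u$. The two added sets therefore differ only in $Z_0$ and in the anchors chosen for $e$.

If $\lambda_e(G_1)\ge m$, there are no such anchors, and the loss is at most $b/2\le m$. Otherwise the $b$ anchors gain at least $b/2$, while the other vertices of $Z_0$ lose at most $b/2$. In both cases $\lambda_e(G')\ge0$. □
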